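# Size and Diameter of the Backbones of a Random Regular Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a backbone (connected dominating set) of a random $K$-regular graph on $N$ vertices must be if its diameter is at most $\alpha$ times that of the graph. For large fixed $K$ and every $\alpha\ge1$, we prove that with high probability the minimum relative size is
$$(1+o_K(1))\,\frac{\max\{\ln K,\ (K-1)^{1/\alpha}-(K-1)^{1-1/\alpha}\}}{K}.$$
For every $K\ge3$, any factor $\alpha>2$ can be reached from any backbone by adding $o(N)$ vertices. For $K=3$, every factor $\alpha<2$ requires linearly many more vertices than a minimum backbone has. The large-degree lower bound rests on a sharp inequality for non-backtracking walks in induced subgraphs. The matching backbones are built from balls around random seeds.

## I. Introduction

A backbone of a graph is a connected induced subgraph whose vertices dominate the graph. Habibulla and Zhou [1] predicted the minimum backbone size of random graphs by the cavity method, replacing connectivity with local pointers between occupied vertices. They motivate the backbone as a highway that can carry traffic between any two vertices. Their energy function counts only the vertices of this highway. Yet a small backbone is sparse, and routes through it may be long. We study how many extra vertices short routes require.

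Backbones with bounded diameter or routing cost have been studied through complexity, approximation and integer programming [2–4]. Results for random regular graphs concern size alone. They include greedy upper bounds [5] and the asymptotic relative size $\ln K/K$ at large degree [6,7]. To our knowledge, the trade-off between size and diameter has not been considered for this ensemble.

Distances in a subgraph are limited by the growth rate $\Lambda$ of its non-backtracking walks. Put $q=K-1$. For an induced subgraph of relative size $\rho$, the spectral gap gives $\Lambda\le\rho K+2\sqrt q+o(1)$. Hsieh, McKenzie, Mohanty and Paredes [8], building on Kahale [9], obtained $\Lambda\le(1+O(\epsilon))\sqrt q$ for $\rho\le K^{-1/\epsilon}$. These bounds hold for all near-Ramanujan graphs, but at the density of a small backbone they determine $\Lambda$ only up to a constant factor. For random graphs of large degree we prove
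$$\Lambda-q/\Lambda\le(1+\epsilon)\max\{\ln K,\rho K\}.$$
In particular, $\Lambda\le\sqrt q+(\frac12+\epsilon)\ln K$ whenever $\rho\le\ln K/K$.

In the present work we prove this inequality and construct backbones that match it. Together these give the whole size–diameter curve at large degree, including the narrow window in which short routes begin to increase the size.

## II. The minimum backbone problem with bounded stretch

Let $G$ be a uniformly random $K$-regular graph on $N$ vertices. The abbreviation *whp* means with probability tending to one as $N\to\infty$, with all other parameters fixed. We write $o_K(1)$ for an error that vanishes when $K\to\infty$ is taken afterwards.

We identify a backbone with its vertex set $\Gamma$. It has at least $N/(K+1)$ vertices, and every superset of it is again a backbone. Its *stretch* is $\operatorname{diam}G[\Gamma]/\operatorname{diam}G$. Let $\rho_0$ be the minimum of $|\Gamma|/N$ over all backbones, and let $\rho(\alpha)$ be the minimum over backbones of stretch at most $\alpha$. Put
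$$D_\alpha=\max\{\ln K,\ q^{1/\alpha}-q^{1-1/\alpha}\}.$$

**Theorem 1.** For every $\epsilon\in(0,1)$ there is $K_0$ such that, for all $K\ge K_0$ and $\alpha\ge1$, whp
$$(1-\epsilon)D_\alpha/K\le\rho(\alpha)\le(1+\epsilon)D_\alpha/K .$$
Moreover, in every backbone smaller than this lower bound, all but a vanishing fraction of the vertex pairs are at distance more than $\alpha\operatorname{diam}G$.

The formula has the following regimes.

| Stretch | $\rho(\alpha)$, up to a factor $1+o_K(1)$ |
|---|---|
| fixed $\alpha\in[1,2)$ | $K^{1/\alpha-1}$ |
| $\alpha=2-x/\ln K$, fixed $x>0$ | $2\sinh(x/4)/\sqrt K$ |
| $\alpha=2-x/\sqrt K$, fixed $x>0$ | $\max\{1,x/2\}\ln K/K$ |
| $\alpha\ge2$ | $\ln K/K$ |

The spectral gap suffices for the lower bound in the first row. The two middle rows need the sharper inequality.

**Theorem 2.** (a) Let $K\ge3$ and $\alpha>2$. Whp every backbone lies in a backbone of stretch at most $\alpha$ with only $o(N)$ more vertices. Hence $\rho(\alpha)=\rho_0+o(1)$.

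(b) Let $K=3$ and $1\le\alpha<2$. There is $c>0$ such that whp $\rho(\alpha)\ge\rho_0+c$.

We use five known facts.

1. An event that holds whp for a uniform pairing of $KN$ half-edges holds whp for $G$. The number of cycles of each fixed length is bounded in probability [10].
2. Whp $G$ is connected and $\operatorname{diam}G=\log_qN+O(\ln\ln N)$ [11].
3. Whp all nontrivial adjacency eigenvalues are at most $2\sqrt q+o(1)$ in absolute value [12].
4. Whp no ball of radius $\lfloor\frac15\log_qN\rfloor$ contains two cycles [13].
5. For $c<1$ and $K\ge K_0(c)$, whp every dominating set has more than $cN\ln K/K$ vertices [7, Sec. 2].

## III. The Gaussian model

Consider a graph on a vertex set $S$, with adjacency matrix $\mathbf A$ and degree matrix $\mathbf\Delta$. Its *Bethe Hessian* is $H(t)=I-t\mathbf A+t^2(\mathbf\Delta-I)$. As in [8], we control walks through the quadratic energy
$$Q(f)=f^{\mathsf T}H(t)f=(1-t^2)\sum_i f_i^2+\sum_{(i,j)}\bigl[t^2f_i^2+t^2f_j^2-2tf_if_j\bigr].\tag{1}$$
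Since $Q(f)\ge Q(|f|)$ for $t\ge0$, lower bounds need only be checked for $f\ge0$. If $\mathbf A_k$ counts non-backtracking walks of length $k$, the standard three-term recursion gives
$$\sum_{k\ge0} t^k\mathbf A_k=(1-t^2)H(t)^{-1}\quad\text{for small }t.\tag{2}$$

**Lemma 1.** Let $0<t<1$ and $c>0$. If $H(s)\succeq cI$ for all $s\in[0,t]$, then at most $|S|t^{-\ell}/c$ ordered pairs are within distance $\ell$.

*Proof.* The series $\sum_k s^k\mathbf 1^{\mathsf T}\mathbf A_k\mathbf 1$ has nonnegative coefficients. By (2) it represents a rational function with no pole in $[0,t]$. By Pringsheim's theorem it converges at $t$, where its value is at most $|S|/c$. Each pair within distance $\ell$ contributes at least $t^\ell$. ∎

**Lemma 2.** Suppose that the degrees are at most $K$ and that every vertex set $U$ spans at most $(1+\beta)|U|$ edges, where $\beta\ge0$. If $y=t\sqrt q\in[0,1]$, then $H(t)\succeq((1-y)^2-\beta)I$.

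*Proof.* Put $a=y(1-y)/q$. For an edge with $0\le f_i\le f_j$, the bracket in (1) equals
$$y(f_i-f_j/\sqrt q)^2-a(f_i^2+f_j^2)-y(1-1/q)f_i^2 .$$
Applying the hypothesis to the sets $\{f\ge s\}$ and integrating against $2s\,ds$ gives $\sum_{(i,j)}\min(f_i,f_j)^2\le(1+\beta)\|f\|_2^2$. The claim follows because $1-t^2-Ka-y(1-1/q)=(1-y)^2$. ∎

Next consider a rooted forest of maximum degree at most $K$, in which each non-root $i$ points to its parent $p(i)$. Its energy is
$$\mathcal E=\sum_{i\text{ non-root}}(f_i-tf_{p(i)})^2+(1-t^2)\sum_{i\text{ root}}f_i^2.\tag{3}$$

**Lemma 3.** Let $t>0$ and $\eta=1-qt^2>0$. If $f>0$ and $f_{p(i)}\ge f_i$ for all non-roots, then for every $s>0$,
$$\|f\|_2^2\le\frac{4\mathcal E}{\eta^2},\qquad \|f\|_1^2\le\frac{|S|\,\mathcal E}{\eta(1-t)^2},\qquad \sum_{s\le f_i<s/(2t)}f_i^2\le\frac{4\mathcal E}{\eta}.$$

*Proof.* The first bound is Lemma 2 with $\beta=0$, since $1-y\ge\eta/2$.

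At most $|S|q^{\min(a,b)}$ forest paths go $a$ steps up and then $b$ steps down. Hence (2) gives
$$\mathbf 1^{\mathsf T}H(t)^{-1}\mathbf 1\le\frac{|S|}{1-t^2}\sum_{a,b\ge0}t^{a+b}q^{\min(a,b)}=\frac{|S|}{\eta(1-t)^2}.$$
The Cauchy–Schwarz inequality yields the second bound.

For the third, note that $(u-tv)^2-\eta(u^2-v^2/q)=(t\sqrt q\,u-v/\sqrt q)^2\ge0$. Note also that $(u-tv)^2\ge u^2/4$ if $u\ge2tv\ge0$. So each non-root with $f_i\ge s$ satisfies
$$(f_i-tf_{p(i)})^2\ge\frac\eta4\Bigl(f_i^2-\frac{f_{p(i)}^2}{q}\,\mathbb 1\bigl[f_{p(i)}\ge s/(2t)\bigr]\Bigr).$$
A root contributes at least $\frac\eta4\cdot\frac Kq f_i^2$. Sum over the vertices with $f_i\ge s$. Non-roots have at most $q$ children and roots at most $K$, so every $f_i^2$ receives a nonnegative coefficient. In the stated window the coefficient is at least $\eta/4$. ∎

## IV. Regular random ensembles

### A. The growth of induced subgraphs

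**Theorem 3.** For every $\epsilon\in(0,1)$ and all sufficiently large $K$, the following holds whp. For every vertex set $S$ and every $t\ge0$ with
$$qt^2+(1+\epsilon)\,t\max\{\ln K,\ K|S|/N\}\le1,\tag{4}$$
the Bethe Hessian of $G[S]$ satisfies $H(t)\succeq I/K$.

By the Ihara–Bass formula [14], a non-backtracking spectral radius $\Lambda>1$ makes $H(1/\Lambda)$ singular. Theorem 3 therefore implies the inequality stated in the Introduction.

*Proof.* First suppose that $t\le\epsilon/(10\sqrt K)$. By Fact 3, the adjacency matrix of $G[S]$ has norm at most $K|S|/N+3\sqrt K$. Thus
$$H(t)\succeq\Bigl(1-t^2-\frac1{1+\epsilon}-\frac{3\epsilon}{10}\Bigr)I\succeq\frac{\epsilon}{10}I.$$

For larger $t$, define
$$\eta=1-qt^2,\qquad D=\frac{\eta}{(1+\epsilon)t},\qquad m=\frac{DN}K.$$
With constants depending only on $\epsilon$, condition (4) gives
$$t=\Theta(K^{-1/2}),\qquad \ln K\le D=O(\sqrt K),\qquad |S|\le m,\qquad tD\le\eta\le2tD.\tag{5}$$

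By continuity we may assume that $f$ has distinct positive entries. Discard every edge with $f_j>2f_i/t$, since its bracket in (1) is nonnegative. In the remaining graph, let each vertex point to its neighbor of largest $f$, provided that this value exceeds its own. The pointers form a rooted forest. Call the other remaining edges *chords*. Then
$$Q(f)\ge\mathcal E-2t\sum_{\text{chords}}f_if_j .$$

Scale $f$ so that $\mathcal E=\eta m$. In Appendix B we prove that whp, simultaneously for all $S$, $t$ and $f$,
$$2\sum_{\text{chords}}f_if_j\le(1+\epsilon/2)Dm.\tag{6}$$
Since $\mathcal E=(1+\epsilon)tDm$, this and Lemma 3 give
$$Q(f)\ge\frac\epsilon4\mathcal E\ge\frac{\epsilon\eta^2}{16}\|f\|_2^2.$$
Finally $\eta\ge t\ln K$, so the last coefficient exceeds $1/K$ for large $K$. ∎

### B. The lower bound in Theorem 1

Let $\Gamma$ be a backbone with $|\Gamma|<(1-\epsilon)D_\alpha N/K$. Fact 5 with $c=1-\epsilon/2$ gives $\ln K<(1-\epsilon/2)D_\alpha$. Hence
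$$D_\alpha=q^{1/\alpha}-q^{1-1/\alpha},\qquad \max\{\ln K,K|\Gamma|/N\}\le(1-\epsilon/2)D_\alpha.$$

Define $t>0$ by $1/t-qt=(1-\epsilon^2/4)D_\alpha$. The function $x-q/x$ is increasing, so $1/t<q^{1/\alpha}$. Theorem 3, with $\epsilon/2$ in place of $\epsilon$, applies throughout $[0,t]$. By Lemma 1 and Fact 2, the number of pairs of $G[\Gamma]$ within distance $\alpha\operatorname{diam}G$ is at most
$$KN\,t^{-\alpha\operatorname{diam}G}=N^{1+\alpha\log_q(1/t)+o(1)}=o(N^2).$$
Since $|\Gamma|\ge N/(K+1)$, this proves the lower bound and the last assertion of Theorem 1. ∎

### C. Cubic graphs: proof of Theorem 2(b)

Choose $t$ with $2^{-1/\alpha}<t<2^{-1/2}$, and put $\beta=(1-t\sqrt2)^2/2$. By Lemma A1 there is $\delta>0$ such that whp every set $U$ of at most $\delta N$ vertices spans at most $(1+\beta)|U|$ edges. Put $c=\beta\delta/3$, and let $\Gamma$ be a backbone with $|\Gamma|\le(\rho_0+c)N$.

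Repeatedly delete a vertex that has all three neighbors in the backbone and is not a cut vertex of it. Each deletion leaves a backbone and lowers the cycle rank by two. There can be at most $cN$ deletions.

When the process stops, every vertex of degree three is a cut vertex and therefore meets a bridge. So the remaining cycles are vertex-disjoint, and by Fact 1 there are $o(N)$ of them. The cycle rank of the original $G[\Gamma]$ is thus at most $3cN=\beta\delta N$.

It follows that sets $U\subseteq\Gamma$ with $|U|>\delta N$ also span at most $(1+\beta)|U|$ edges. Lemma 2 gives $H(s)\succeq\beta I$ on $[0,t]$. Since $1/t<2^{1/\alpha}$, Lemma 1 shows that only $o(N^2)$ pairs of $G[\Gamma]$ are within distance $\alpha\operatorname{diam}G$. ∎

## V. Constructing backbones for single graph instances

### A. Linking a backbone to hubs

**Lemma 4.** Let $\Gamma$ be a backbone and $T\subseteq\Gamma$. Suppose that every vertex of $G$ is within distance $O(\ln\ln N)$ of $T$. After adding $o(N)$ vertices, every vertex of the enlarged backbone is within distance $O(\sqrt{\ln N})$ of $T$ inside that backbone.

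*Proof.* Put $k=\lceil\sqrt{\ln N}\rceil$. Take a maximal subset of $\Gamma$ whose pairwise distances in $G[\Gamma]$ exceed $2k$. The radius-$k$ balls of $G[\Gamma]$ around its points are disjoint, so it has at most $N/k$ points. Add a shortest path of $G$ from each point to $T$. ∎

*Proof of Theorem 2(a).* Let $T$ be a ball of $G$ of radius $\lfloor\log_qN-\ln\ln N\rfloor$. It has $o(N)$ vertices, and by Fact 2 every vertex is within distance $O(\ln\ln N)$ of it. Apply Lemma 4 to $\Gamma\cup T$. The resulting diameter is at most $2\log_qN+O(\sqrt{\ln N})$. ∎

### B. The upper bound in Theorem 1

Put $\sigma=(1+\epsilon/2)D_\alpha/K$. If $\sigma\ge1$, take the whole graph. Otherwise define $t>0$ by
$$1/t-qt=(1+\epsilon/4)D_\alpha.$$
Then $1/t>q^{1/\alpha}$ and $\eta=1-qt^2=(1+\epsilon/4)tD_\alpha$. All errors $o_K(1)$ below are uniform in $\alpha$.

Declare each vertex a *seed* independently with probability $z$, and let $S$ be the union of the radius-$h$ balls around the seeds. The parameters are chosen as follows.

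- If $D_\alpha>K^{2/3}$, take $h=0$ and $z=\sigma$.
- Otherwise take $h\ge1$ with $(qt^2)^{h+1}\le1/K$, and $z=\sigma/(Kq^{h-1})$.

In both cases $|S|\le(1+o_K(1))\sigma N$ whp.

Work in the pairing model, and expose all pairs at vertices of distance less than $h$ from the seeds. Choose a breadth-first forest on $S$ with one tree per seed. Let $L_j$ be the set of vertices at distance $h-j$ from the seeds. The unexposed half-edges at $L_0$ are called *ports*. For two ports $x,y$ of one tree, let $d(x,y)$ be the tree distance between their vertices. Summing over ordered pairs of distinct ports in a common tree, define
$$\Phi=\frac1{KN}\sum_{x\ne y}t^{1+d(x,y)}.$$
We claim that whp
$$\Phi\ge(1-o_K(1))\frac{tK\sigma}{\eta}=(1-o_K(1))\frac{1+\epsilon/2}{1+\epsilon/4}\ge1+\frac\epsilon{10}.\tag{7}$$

For $h=0$ we have $\Phi=tq|S|/N$ and $\eta=1-o_K(1)$, so (7) holds.

For $h\ge1$ we have $\sigma=o_K(1)$ and $|L_j|\le(1+o_K(1))\sigma Nq^{-j}$. A vertex with a tree-like neighborhood lies in $L_0$ with probability at least $(1-\sigma)(\sigma-\sigma^2/2)$. These events have bounded dependence, so whp $|L_0|=(1+o_K(1))\sigma N$. At most $(1+o_K(1))\sigma N$ half-edges at $L_0$ have been exposed. The number of ports is therefore $P=(1+o_K(1))K\sigma N$.

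Let $P_v$ be the number of ports below $v$. If the lowest common ancestor of $x$ and $y$ lies in $L_k$, then $t^{d(x,y)}\ge(1-t^2)\sum_{j=k}^ht^{2j}$. Including the terms $x=y$, the Cauchy–Schwarz inequality gives
$$\sum_{x,y}t^{d(x,y)}\ge(1-t^2)\sum_{j=0}^ht^{2j}\sum_{v\in L_j}P_v^2\ge(1-t^2)\sum_{j=0}^h\frac{t^{2j}P^2}{|L_j|}\ge(1-o_K(1))\frac{K^2\sigma N}{\eta}.$$
The $P$ diagonal terms are negligible, which proves (7).

Write $B(u,r)$ for a ball in $G$, and put $r=\lceil4\log_q\ln N\rceil$. Appendix C derives the next lemma from (7).

**Lemma 5.** Whp any two vertices $u,v$ at distance more than $4r$ are joined, inside $S\cup B(u,r)\cup B(v,r)$, by a path of length at most $\log_{1/t}N+O(r)$.

We now extend $S$ to a backbone. Suppose that $h\ge1$. A vertex with a tree-like neighborhood is undominated by $S$ with probability at most $(1-z)^{Kq^h}\le e^{-q\sigma}\le1/K$. Add all undominated vertices. Since $z\le1/K$, the resulting dominating set whp has at most $3N/K$ components. In a connected graph, adding at most two vertices reduces the number of components of a disconnected dominating set. We thus obtain a backbone containing $S$, of size $(1+o_K(1))\sigma N$ at most.

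If $h=0$, add to $S$ the backbone just constructed for $\alpha=2$. Its size is $O(N\ln K/K)=o_K(1)\sigma N$.

Finally, let $T$ be a maximal set with pairwise distances greater than $4r$ in $G$. The balls $B(u,2r)$ with $u\in T$ are disjoint. By Fact 4 each has at least $q^{2r-1}$ vertices, so the balls $B(u,r)$ have total size $o(N)$. Add these smaller balls and apply Lemma 4.

By Lemma 5 the final backbone has diameter at most $\log_{1/t}N+O(\sqrt{\ln N})$. This is below $\alpha\operatorname{diam}G$ because $1/t>q^{1/\alpha}$. Its size is at most $(1+\epsilon)D_\alpha N/K$ for large $K$. Theorem 1 follows. ∎

## VI. Conclusion

Any stretch above two is available at vanishing cost in relative size, at every degree $K\ge3$. At large degree the minimum size starts to grow, to leading order, at stretch $2-(2+o_K(1))/\sqrt K$, and Theorem 1 describes the growth all the way down to stretch one. The construction also shows that the factor $1+\epsilon$ in Theorem 3 cannot be replaced by a constant below one.

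We have proved that the threshold for $\rho(\alpha)=\rho_0+o(1)$ equals two only for $K=3$. For large $K$ our results place it between $2-(2+o_K(1))/\sqrt K$ and $2$. Whether it equals two for every $K$ remains open, as does the corresponding trade-off for Erdős–Rényi graphs.

## Appendix A: Counting in the pairing model

Any $j$ specified disjoint pairs are all present with probability at most $(KN-2j)^{-j}$. The first lemma is standard.

**Lemma A1.** Let $0<\beta\le1$ and $e(eK)^{1+\beta}\delta^\beta\le1/2$. Whp every nonempty set $U$ with $|U|\le\delta N$ spans fewer than $(1+\beta)|U|$ edges. For large $K$ we may take $\beta=1/5$ and $\delta=K^{-7}$.

*Proof.* A given $k$-set spans at least $j=\lceil(1+\beta)k\rceil$ edges with probability at most
$$\Bigl(\frac{eK^2k^2}{2j}\cdot\frac2{KN}\Bigr)^j\le\Bigl(\frac{eKk}N\Bigr)^{(1+\beta)k}.$$
The union bound is $\sum_{1\le k\le\delta N}[e(eK)^{1+\beta}(k/N)^\beta]^k=o(1)$. ∎

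Put $\zeta=K^{-20}N$.

**Lemma A2.** For large $K$, the following holds whp. Let $X,U,W$ be sets of at most $NK^{-1/3}$ vertices. Assign to each vertex of $U$ an edge joining it to $X$, with all assigned edges distinct. For $Y,Z\subseteq U\cup W$, let $M$ be the number of unassigned edges with one end in $Y$ and the other in $Z$. Then for all $\lambda>1$,
$$M\ln\lambda\le(\lambda-1)\mu+|U|\ln\frac{22K|X|}{|U|}+21(|X|+|W|)\ln K+3\zeta.\tag{A1}$$
Here $\mu=(1+4K^{-1/3})K|Y||Z|/N$, and $\mu$ is halved if $Y=Z$.

*Proof.* Fix the five sizes, and fix whether $Y=Z$. It suffices to treat one $\lambda$, namely one at which the smallest violating integer $M$ violates (A1).

Any $j$ distinct pairs within $X\cup U\cup W$ are all present with probability at most $p^j$, where $p=(1+4K^{-1/3})/(KN)$. Fix the sets and the assigned pairs. Expand $\lambda^M=\sum_J(\lambda-1)^{|J|}$ over subsets $J$ of the counted edges. This gives
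$$\mathbb E\bigl[\lambda^M;\ \text{assigned pairs present}\bigr]\le p^{|U|}e^{(\lambda-1)\mu}.$$

The number of choices of sets and assigned pairs is at most
$$\binom N{|X|}\binom N{|W|}\binom{K|X|}{|U|}(KN)^{|U|}4^{|U|+|W|}.$$
Now use $\binom Nk\le K^{20k}e^\zeta$, $KNp\le2$ and $8e<22$. By Markov's inequality, a violation with the given sizes has probability at most $e^{-\zeta}$. There are only $O(N^5)$ choices of sizes. ∎

We need two consequences in the setting of (5), for subsets of $S$. Here and below $C$ depends at most on $\epsilon$. Taking $X=U=\emptyset$ and $W=Y\cup Z$ bounds the number of edges between $Y$ and $Z$:
$$e(Y,Z)\le C\Bigl[\lambda\frac{K|Y||Z|}N+(|Y|+|Z|)\frac{\ln K}{\ln\lambda}+\zeta\Bigr]\qquad(\lambda\ge e).\tag{A2}$$

Next, the number of chords $(i,j)$ with $f_i<f_j$, $p(i)\in X$ and $j\in Z$ is at most
$$C\Bigl[\frac{K^2|X||Z|}N+(|X|+|Z|)\ln K+\zeta\Bigr].\tag{A3}$$
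To see this, let $U=Y$ be the set of their lower ends $i$, with the pointer edges assigned. Take $W=Z$ and $\lambda=66K|X|/|U|$. Since $|U|\le M$, we have $M\ln\lambda-|U|\ln(22K|X|/|U|)\ge M\ln3$, and (A1) gives (A3).

## Appendix B: The chord estimate

We prove (6) deterministically, assuming the conclusions of Lemmas A1 and A2. The division into light and heavy edges follows the approach of Kahn and Szemerédi [15].

We write every chord as $(i,j)$ with $f_i<f_j$, and call $f_if_j$ its *weight*. By construction,
$$f_i<f_j\le f_{p(i)}\le2f_i/t.\tag{B1}$$
Call a vertex $i$ *loose* if it is a root or if $f_i>2tf_{p(i)}$. Lemma 3, (3) and (5) give
$$\|f\|_2^2\le\frac{4m}\eta,\qquad \|f\|_1\le\frac m{1-t},\qquad\sum_{f_i\le K^5}f_i^2\le Cm,\qquad\sum_{i\text{ loose}}f_i^2\le8tDm.\tag{B2}$$
For the third bound, cover $[1,K^5]$ by boundedly many windows $[s,s/(2t))$, and note that the entries below one contribute at most $|S|\le m$.

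### 1. Chords with $f_i\ge K^4$

Call these chords *high*, and put $U_s=\{v:f_v\ge s\}$. By (B2), $|U_{K^4}|\le K^{-7}N$.

For any $X\subseteq U_{K^4}$, at most $2|X|$ high chords have the property that each end lies in $X$ or points into $X$. Otherwise choose $2|X|$ such chords, and let $k\le4|X|$ be the number of their ends outside $X$. Adding the pointers of these ends gives $2|X|+k$ edges on $|X|+k$ vertices. This ratio is at least $6/5$, contrary to Lemma A1.

Put $\kappa=D^{-1/2}$, so that $\kappa\ge t$. First consider the high chords with $f_j\ge\kappa f_i/t$. For $s\ge K^4$, the choice $X=U_{\kappa s/t}$ shows that at most $2|U_{\kappa s/t}|$ of them have $f_i\ge s$. By monotonicity the bound also holds for smaller $s$. Integrating against $2s\,ds$ gives
$$\sum f_i^2\le2(t/\kappa)^2\|f\|_2^2\le8tm.$$
By (B1), their total weight is at most $16m$.

For the other high chords, let $X$ consist of $U_{s/(2t)}$ and the loose vertices of $U_s$. The same integration gives
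$$\sum f_i^2\le2\bigl(4t^2\|f\|_2^2+8tDm\bigr)\le48tDm.$$
Since $f_j<\kappa f_i/t$, their total weight is at most $48\sqrt D\,m$. As $D\ge\ln K$, all high chords together have weight $o_K(1)Dm$.

### 2. Chords with $f_i<K^4$

For these chords, $f_j\le f_{p(i)}\le K^5$. Fix a large constant $A$ and put $R=e^{A^4}$. The constant $C$ will not depend on $A$, and we let $K\to\infty$ with $A$ fixed.

For $a\in2^{\mathbb Z}$, let $V_a=\{v:a\le f_v<2a,\ f_v\le K^5\}$. Then
$$\sum_a a|V_a|\le2m,\qquad\sum_a a^2|V_a|\le Cm.$$
We use $Km/N=D\ge\ln K$ throughout. The chords fall into four classes.

**Class 1: $f_j<R$.** By (A2), $S$ spans at most $CDm$ edges. Hence the chords of this class with $f_i<1/(AR)$ have total weight at most $CDm/A$.

The others have both ends in $I=\{v:1/(AR)\le f_v<R\}$. Let $W$ be the set of loose vertices of $I$, let $U=I\setminus W$, and let $X=p(U)$. On $X$ we have $1/(2tAR)\le f\le2R/t$. Thus (B2) gives $|X|=O_A(m/K)$ and $|W|=O_A(tDm)$. The last three terms of (A1) therefore total
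$$O_A(m+tDm\ln K)=o_K(1)Dm.$$

Put $\lambda=1+1/A$, and split $I$ into $O_A(1)$ parts on each of which $f$ varies by a factor of at most $\lambda$. Apply (A1) to every unordered pair of parts, equal or distinct. Since $(\lambda-1)/\ln\lambda\le\lambda$, these chords satisfy
$$2\sum f_if_j\le(\lambda^3+o_K(1))\frac KN\|f\|_1^2+o_K(1)Dm\le\Bigl(1+\frac CA+o_K(1)\Bigr)Dm.$$

**Class 2: $f_j\ge R$ and $f_if_j\le A^3$.** The upper ends lie in a set of size at most $Cm/R^2$. By (A2) with $\lambda=R$, there are at most $CDm/A^4+C\zeta$ such chords. Their total weight is at most $(C/A+o_K(1))Dm$.

All remaining chords have $f_j\ge R$ and $f_if_j>A^3$, so $f_i\ge1/K$ by (B1). Only $O(\ln^2K)$ pairs of dyadic scales occur. The $\zeta$ terms then contribute $O_A(K^{10}\zeta\ln^2K)=o_K(1)m$, and we omit them.

**Class 3: remaining chords with $f_j\ge A^2f_i$ and $f_i\le Atf_{p(i)}$.** Group them according to $p(i)\in V_a$ and $j\in V_b$. Each has weight at most $4Atab$. This and (B1) show that only pairs with
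$$ab>\frac{A^2}{4t},\qquad b\le a\le\frac{4b}{A^2t}$$
occur. By (A3), the total weight is at most
$$CAt\sum_{a,b}ab\Bigl[\frac{K^2|V_a||V_b|}N+(|V_a|+|V_b|)\ln K\Bigr]\le C\Bigl[\frac{t^2K^2m^2}{AN}+Atm\ln K+\frac{m\ln K}A\Bigr].$$
For the first term we used the lower bound on $ab$, and for the other two we summed geometric series. The result is at most $(C/A+o_K(1))Dm$.

**Class 4: all other chords.** Each satisfies one of two alternatives:

- (i) $f_j<A^2f_i$;
- (ii) $i$ is loose and $f_j<f_i/(At)$.

Group them according to $i\in V_a$ and $j\in V_b$, and let $Y_{ab}\subseteq V_a$ be the set of lower ends in a group. Here $a\le b$, $b>R/2$ and $ab\ge1$. By (A2) with $\lambda=\sqrt b$, the total weight is at most
$$C\sum_{a,b}ab\Bigl[\sqrt b\,\frac{K|V_a||V_b|}N+(|V_b|+|Y_{ab}|)\frac{\ln K}{\ln b}\Bigr].$$
The first term sums to at most $CDm/\sqrt R$. The $|V_b|$ term sums to at most $Cm\ln K/A^4$. For the $|Y_{ab}|$ term there are three cases.

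- Under (i), we have $b<2A^2a$. The sum is at most $Cm\ln K/A^2$.
- Under (ii) with $b>K^{1/10}$, we have $\ln K/\ln b<10$ and $b<2a/(At)$. By the last bound of (B2), the sum is at most $CDm/A$.
- Under (ii) with $b\le K^{1/10}$, we have $b\le ab^2\le aK^{1/5}$. By the same bound, the sum is at most $CK^{1/5}tDm\ln K=o_K(1)Dm$.

Adding the high chords and the four classes gives
$$2\sum_{\text{chords}} f_if_j\le(1+C/A+o_K(1))Dm.$$
Choosing first $A$ and then $K$ large proves (6). ∎

## Appendix C: Proof of Lemma 5

We adapt the two-sided exploration of Bollobás and Fernandez de la Vega [11]. Here $K,h,z,t$ are fixed and $N\to\infty$.

**Starting sets.** By Fact 4, some edge at each vertex $u$ leads to a complete $q$-ary branch reaching distance $2r$. This branch has $q^{r-1}=\Omega(\ln^4N)$ vertices at distance $r$ from $u$, each with a neighbor at distance $r+1$. A fixed positive fraction of them have disjoint radius-$h$ balls. By the Chernoff bound over the seeds, whp for every $u$ at least $\ln^3N$ of these vertices lie outside $S$.

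Fix $u$ and $v$. After the exposure of Sec. V B, expose also all pairs at vertices within distance $r-1$ of $u$ or $v$. By the preceding paragraph, it suffices to consider outcomes in which (7) holds and the balls $B(u,r)$ and $B(v,r)$ are disjoint, each carrying at least $\ln^3N$ unpaired half-edges. For such outcomes we show that the required path is absent with conditional probability $o(N^{-2})$. A union bound over $u,v$ then proves the lemma.

**The searches.** Put $n_j=\lceil t^{-j}\ln^2N\rceil$ and $J=\lceil\frac12\log_{1/t}N\rceil$. We run one search from $u$ and one from $v$, each with its own labels. A label $j$ on a half-edge certifies an allowed path of length at most $r+j$ from the origin of the search to that half-edge's vertex. Initially each search gives label $j$ to $2n_j$ of its starting half-edges, for each $0\le j\le2h$.

In round $j=0,\dots,J-1$, each search reveals, one at a time, the partners of $n_j$ unpaired half-edges carrying its label $j$. Suppose that a partner $x$ is a port of a tree none of whose ports has previously been paired or labelled. Then every other port $y$ of that tree receives the label $j+1+d(x,y)$.

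**Growth.** Let $KNa_k$ be the number of ordered pairs of distinct ports in a common tree with $1+d(x,y)=k$. Thus $\Phi=\sum_{k=1}^{2h+1}a_kt^k$.

The trees have bounded size, there are $\Omega(N)$ ports, and the searches take $O(\sqrt N\ln^2N)$ steps. Given the past, a step in round $j$ therefore creates at least $a_k-o(1)$ labels $j+k$ in expectation. It hits a labelled half-edge with probability $o(1)$.

Since $n_j\ge\ln^2N$, the Azuma–Hoeffding inequality shows that the following hold for both searches and all $j,k$, except with probability $o(N^{-2})$:

- a completed round $j$ creates at least $(a_k-o(1))n_j$ labels $j+k$;
- round $j$, completed or not, hits only $o(n_j)$ labelled half-edges.

The $n_j$ grow geometrically, so the total loss through round $j$ is $o(n_j)$. For $j>2h$, once the earlier rounds are complete, the number of labels $j$ created is at least
$$\sum_k(a_k-o(1))n_{j-k}=(\Phi-o(1))n_j\ge(1+\epsilon/20)n_j.$$
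By induction every round can be completed. Each search ends with at least $n_J\ge\sqrt N\ln^2N$ unpaired half-edges labelled $J$.

**Joining the searches.** Reveal the partners of $\lfloor n_J/2\rfloor$ half-edges of the first final set. Until a success occurs, each lands in the second final set with probability at least $n_J/(KN)$. All attempts fail with probability at most $\exp(-\Omega(\ln^4N))$. A success gives a path of length at most $2r+2J+1=\log_{1/t}N+O(r)$. ∎
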